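# The Breakdown Point of the Level in Sequential Outlier Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential outlier tests with critical values from extreme value theory are known to keep their level as long as the monitored period contains no outlier. We ask which fraction of outliers can be present before regular observations are flagged too often. For local linear trend estimators this fraction is zero, even if flagged observations are discarded. For independent normal errors, we determine the smallest asymptotic familywise error rate that a sequential test can guarantee without enlarging its acceptance regions. It equals the nominal level up to a contamination of 41.88…% and exceeds it beyond. The optimum is attained by a test that does not use the fraction of outliers. For dependent Gaussian errors and slowly varying contamination, we solve the same problem for tests that do not forecast the errors. The answer is then governed by the interpolation variance, and the tolerable fraction can reach 50%.

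**Keywords:** Outlier detection, Non-stationary time series, Breakdown point, Familywise error rate, Extreme value theory

**MSC Class:** 62M10, 62G35, 62L10

## 1 Introduction

A sensor that produces faulty readings rarely produces only one. Some faults are large and easily recognized, while others disappear in the noise. A monitoring scheme learns the regular behavior of the sensor from the same stream, so every fault that it misses affects its later decisions.

Heinrichs, Bastian and Dette (2025) study monitoring in the model

$$X_i=\mu(\tfrac in)+\varepsilon_i+c_i,\tag{1}$$

with a smooth trend $\mu$, stationary errors $\varepsilon_i$, and an additive outlier whenever $c_i\neq0$. They flag $X_i$ if its distance from a one-sided local linear estimate of the trend exceeds an extreme value quantile. They prove that $n$ consecutive tests have joint asymptotic level $\alpha$ in the absence of outliers. When outliers are added in their simulations with independent normal errors, about 13% of the regular observations are flagged, for each sample size considered. They therefore also consider a "partial" version, which removes flagged observations from the fit. This works well for their large outliers, but it cannot remove small ones.

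This raises the following question. *What is the largest fraction of outliers, of arbitrary sizes, under which the probability of flagging a regular observation can be kept at $\alpha$ without raising the critical value?* We call this fraction the breakdown point of the level.

For independent normal errors and a fraction of at most $p<1/2$ outliers, we show that the best possible guarantee is

$$1-(1-\alpha)^{\Lambda},\qquad \Lambda=\max\Big\{1,\ (1-p)\cosh\Big(\sqrt2\,\arcsin\frac p{1-p}\Big)\Big\}.$$

Two effects compete in this formula. Outliers reduce the number of true null hypotheses, which gives the factor $1-p$. They also conceal the trend up to an error of order $(\log n)^{-1/2}$, which is exactly the scale on which the largest of $n$ normal errors fluctuates. The second effect prevails beyond $p^*=0.4188\ldots$, whatever the value of $\alpha$. Serial dependence makes the trend harder to conceal. For the Gaussian AR and MA errors simulated by Heinrichs et al. (2025), the corresponding value under slowly varying contamination is $0.478$.

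**Related Work** Breakdown points of tests were studied by He et al. (1990), and breakdown points of outlier identifiers by Davies and Gather (1993). They describe the contamination at which a procedure fails completely, whereas we ask when the nominal level is first exceeded. Kloft and Laskov (2012) analyze how accepted observations can displace an online anomaly detector.

For a constant trend and independent errors, (1) is the empirical null model of Efron (2004). Jin and Cai (2007) and Cai and Jin (2010) estimate its location from the empirical characteristic function at a high frequency. The closest earlier work is by Kotekal and Gao (2025), who obtain the minimax rate for arbitrary shifts. It is $(\log n)^{-1/2}$ for a fixed fraction of outliers. Diakonikolas et al. (2026) treat other error distributions. We take two ideas from these papers: estimating in the frequency domain, and proving lower bounds with characteristic functions that agree on an interval. A rate cannot decide our question, however, since an error of this order changes the expected number of false alarms by a constant factor. Carpentier et al. (2021) and Roquain and Verzelen (2022) study the false discovery rate with an estimated null distribution, for one-sided and for unrestricted alternatives. These results on the empirical null are retrospective and assume independent errors.

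Three further ideas are borrowed. Our least favorable outliers come from the interpolation formula behind Bernstein's inequality (Boas, 1954, Chapter 11). Lemma 13 is the martingale argument of selective prediction (Drucker, 2013; Qiao and Valiant, 2019). The interpolation error has been used to detect isolated signals in correlated noise by Fox (1972) and Hall and Jin (2010).

## 2 Methodology

### 2.1 The General Testing Problem

We observe (1) for $i=1,\dots,2n$. The first $n$ observations contain no outliers, and the hypotheses $H_0^{(i)}:c_i=0$ are tested for $i\in I=\{n+1,\dots,2n\}$. The familywise error rate is

$$\mathrm{FWER}_n=\mathbb P\big(H_0^{(i)}\text{ is rejected for some }i\in I\text{ with }c_i=0\big).$$

Fix $\alpha\in(0,1)$ and put $\lambda=-\log(1-\alpha)$. We consider errors in the Gumbel domain, so that there are sequences $q_n$ and $a_n>0$ with

$$n\,\mathbb P(|\varepsilon_1|>q_n+a_nx)\to\lambda e^{-x},\qquad x\in\mathbb R.\tag{2}$$

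For normal errors with variance $\sigma^2$, we have $q_n\sim\sigma\sqrt{2\log n}$ and take $a_n=\sigma/\sqrt{2\log n}$.

The trend and the outliers may depend on $n$. We call a sequence of such choices a *scenario*. Throughout, $(c_i)$ is independent of $(\varepsilon_i)$, and

$$\ell=\lceil\log n\rceil,\qquad m=\lceil n/\ell^3\rceil.$$

**Definition 1** Let $0\le p<1/2$.

1. A scenario belongs to $\mathcal A_p$ (*arbitrary contamination*) if the largest fraction of outliers among $m$ consecutive observations is at most $p+o_{\mathbb P}(1)$.
2. It belongs to $\mathcal S_p$ (*slowly varying contamination*) if the $c_i$ are independent, $\mathbb P(c_i\ne0)\le p$, and, for some constant $C$,
$$|\mathbb Ee^{\mathrm itc_i}-\mathbb Ee^{\mathrm itc_j}|\le C(1+|t|)\,|i-j|/n,\qquad i,j\in I,\ t\in\mathbb R.$$

Neither class restricts the sizes of the outliers. The class $\mathcal S_p$ includes i.i.d. contamination, and $\mathcal S_p\subset\mathcal A_p$ by Hoeffding's inequality.

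A sequential test accepts $H_0^{(i)}$ if $X_i\in A_i$, where the Borel set $A_i$ depends measurably on $X_1,\dots,X_{i-1}$. The Lebesgue measure $|A_i|$ is also the measure of the set of outlier sizes that would be missed at time $i$. False alarms can always be avoided by enlarging $A_i$, so we compare tests of equal width.

**Definition 2** A sequential test has *nominal width* if $\max_{i\in I}|A_i|\le2q_n+o_{\mathbb P}(a_n)$ in every scenario considered. It is *lagged* if $A_i$ depends only on the $X_j$ with $j\le\max\{n,i-2\ell^2\}$. The *breakdown point* of a class of tests is the supremum of all $p<1/2$ for which one of them satisfies $\limsup_n\mathrm{FWER}_n\le\alpha$ in every scenario of $\mathcal A_p$ (or $\mathcal S_p$).

A lagged test may learn the trend in any way, but it does not forecast $\varepsilon_i$ from its immediate predecessors.

### 2.2 Mathematical Preliminaries

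We estimate the trend from the phase of local empirical characteristic functions. For a function $g:\mathbb R\to\mathbb C$ and $T>0$, define

$$\operatorname{slope}(g,T)=\frac1T\sum_{k=1}^{\ell^2}\operatorname{Arg}\frac{g(kT/\ell^2)}{g((k-1)T/\ell^2)},$$

where $\operatorname{Arg}$ takes values in $(-\pi,\pi]$ and undefined terms are set to zero. Let $\delta_n=\ell^5/\sqrt n$. Denote by $T(g)$ the largest $t\in\{1,\dots,\ell\}$ with $|g(t)|\ge\delta_n$, and put $T(g)=1$ if there is none. For a block $B$ of consecutive indices, let

$$\hat\varphi_B(t)=\frac1{|B|}\sum_{i\in B}e^{\mathrm itX_i},\qquad\hat\theta_B=\operatorname{slope}\big(\hat\varphi_B,T(\hat\varphi_B)\big).\tag{3}$$

A second version exploits serial dependence. A *filter* is a fixed vector $w=(w_{-d},\dots,w_d)$ with $w_0=1$ and $\bar w=\max_{j\neq0}|w_j|<1$. Write $\sigma^2=\operatorname{Var}(\varepsilon_1)$ and $\sigma_w^2=\operatorname{Var}(\sum_jw_j\varepsilon_j)$, and fix an integer $D\ge1$ with $\bar w^D\sigma\le\sigma_w$. Let $\hat\varphi_{B,w}$ be the empirical characteristic function of the values $\sum_jw_jX_{i+j}$ with $i\pm d\in B$. We remove the contribution of the neighbors recursively:

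$$\hat g_0=\hat\varphi_B,\qquad\hat g_l(t)=\hat\varphi_{B,w}(t)\prod_{j\ne0}\hat g_{l-1}(-w_jt),\qquad\hat\theta_B=\operatorname{slope}\big(\hat g_D,T(\hat\varphi_{B,w})\big).\tag{4}$$

With a single block length, outliers could bias the estimate in one block and be absent from the block in which it is used. The factor $1-p$ would then be lost. We therefore average over many block lengths. Let $J=\lfloor\log_2\ell\rfloor$, $m_j=2^jm$ and

$$B_{j,k}=\{n+km_j+1,\dots,n+(k+1)m_j\}.$$

With $k_j(i)$ defined by $i\in B_{j,k_j(i)}$, put

$$\hat\mu_i=\frac1J\sum_{j=0}^{J-1}\hat\theta_{B_{j,k_j(i)-2}}.\tag{5}$$

This estimator uses only observations before time $i-m$. We work under the following conditions.

**Assumption 3** In every scenario, $\mu$ and $\mu'$ are bounded on $[0,2]$, uniformly in $n$.

**Assumption 4** The errors are strictly stationary, have summable strong mixing coefficients $\alpha_\varepsilon(k)$, and satisfy (2). Their characteristic function $\varphi$ is positive and non-increasing on $[0,\infty)$.

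For the lower bounds and for the estimator (4), we strengthen this as follows.

**Assumption 5** The errors form a centered stationary Gaussian process with geometrically decaying $\beta$-mixing coefficients. Their spectral density $f$, normalized by $\sigma^2=\frac1{2\pi}\int_{-\pi}^\pi f$, is continuous and positive.

**Assumption 6** An estimator $\hat q_n=q_n+o_{\mathbb P}(a_n)$, based on $X_1,\dots,X_n$, is available.

**Remark 7** Assumption 5 covers all causal and invertible Gaussian ARMA processes (Mokkadem, 1988). For independent errors, and under Assumption 5, $q_n$ is asymptotically the $(1-\alpha)$-quantile of $\max_{i\in I}|\varepsilon_i|$. In these cases, the critical value of Heinrichs et al. (2025) satisfies Assumption 6 under their conditions, by their Remark 7. Under Assumption 5, one may also use $\hat\sigma\,\Phi^{-1}(1-\lambda/(2n))$ with any $\hat\sigma=\sigma+o_{\mathbb P}(1/\log n)$.

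### 2.3 Level and Breakdown Point

We first record that discarding flagged observations does not protect the level. This does not contradict the results of Heinrichs et al. (2025), whose level statement concerns periods without outliers.

**Proposition 8** *Let Assumptions 5 and 6 hold and let $0<p<1/2$. Suppose that $\mu=0$ and that the $c_i$, $i\in I$, are i.i.d. Bernoulli$(p)$. Then the full and the partial test of Heinrichs et al. (2025), with kernel and bandwidth as in their Theorem 5, both satisfy $\mathrm{FWER}_n\to1$.*

We keep the critical value and replace the trend estimator by (5). Thus $H_0^{(i)}$ is rejected if

$$|X_i-\hat\mu_i|>\hat q_n.\tag{6}$$

This test is lagged and has nominal width. To describe its level, define

$$\vartheta(p)=\arcsin\frac p{1-p},\qquad\Lambda_\tau(p)=\max\big\{1,(1-p)\cosh(\tau\vartheta(p))\big\},$$

and let $p^*(\tau)=\sup\{p<1/2:\Lambda_\tau(p)=1\}$. Further, let $T_n$ be the largest $t\in\{1,\dots,\ell\}$ with $\varphi(t)\ge\ell\delta_n$, and put

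$$\tau_0=\limsup_{n\to\infty}\frac1{a_nT_n}.$$

This constant compares the resolution $1/T_n$ of the empirical characteristic function with the extreme value scale $a_n$. For normal errors, $T_n\sim\sqrt{\log n}/\sigma$ and $\tau_0=\sqrt2$.

**Theorem 9** *Let Assumptions 3, 4 and 6 hold. The test (6) satisfies*

$$\limsup_{n\to\infty}\mathrm{FWER}_n\le1-(1-\alpha)^{\Lambda_\tau(p)}$$

*in each of the following cases.*

1. *The estimator (3) is used, the scenario belongs to $\mathcal A_p$, and $\tau=\tau_0<\infty$.*
2. *Assumption 5 holds, the estimator (4) is used, the scenario belongs to $\mathcal S_p$, and $\tau=\sqrt2\,\sigma_w/\sigma$.*

Under Assumption 5, the interpolation variance is given by the formula of Kolmogorov (1941),

$$\sigma_*^2=\operatorname{Var}(\varepsilon_0\mid\varepsilon_j,\,j\ne0)=\Big(\frac1{2\pi}\int_{-\pi}^\pi\frac1f\Big)^{-1}.$$

Put $\tau_*=\sqrt2\,\sigma_*/\sigma$. The following lower bound also applies to tests that know $p$ and the distribution of the errors.

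**Theorem 10** *Let Assumption 5 hold. Consider any sequential test of nominal width, which is required to be lagged unless the errors are independent. For every $\eta>0$, there is a scenario in $\mathcal S_p$ with*

$$\liminf_{n\to\infty}\mathrm{FWER}_n\ge1-(1-\alpha)^{\Lambda_{\tau_*}(p)}-\eta.$$

*The trend in this scenario is infinitely differentiable and tends to zero with all its derivatives.*

Together, the two theorems answer our question.

**Corollary 11** *Let Assumptions 3, 4 and 6 hold.*

*(i) For independent normal errors,*

$$\inf_{\text{tests}}\ \sup_{\mathcal A_p}\ \limsup_{n\to\infty}\mathrm{FWER}_n=1-(1-\alpha)^{\Lambda_{\sqrt2}(p)},$$

*where the infimum runs over all sequential tests of nominal width. It is attained by (6) with the estimator (3), for all $p<1/2$ simultaneously. The breakdown point is*

$$p^*(\sqrt2)=\frac{\sin x}{1+\sin x}=0.4188\ldots,$$

*where $x=0.8047\ldots$ is the unique solution of $\cosh(\sqrt2x)=1+\sin x$ in $(0,\pi/2)$.*

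*(ii) Under Assumption 5, the same minimax identity holds for lagged tests of nominal width and the class $\mathcal S_p$, with $\tau_*$ in place of $\sqrt2$. The breakdown point is $p^*(\tau_*)$.*

*(iii) If $\varepsilon_1$ is any scale mixture of centered normal distributions with finite variance, then (6) with the estimator (3) keeps its level on $\mathcal A_p$ for all $p\le p^*(\sqrt2)$.*

**Remark 12**

1. Robustness costs little power. By Proposition 16 below, $\max_{i\in I}|\hat\mu_i-\mu(i/n)|\le a_n(\tau\vartheta(p)+o_{\mathbb P}(1))$. For normal errors, an outlier with $|c_i|-q_n\to\infty$ is therefore detected with probability tending to one.
2. Replacing $q_n$ by $q_n+a_nx$ replaces $\lambda$ by $\lambda e^{-x}$. In the setting of part (i), the level can thus be restored if and only if the critical value is raised by at least $a_n\log\Lambda_{\sqrt2}(p)$, up to $o(a_n)$. This is less than $0.85\,a_n$ for every $p<1/2$.
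3. Two cases remain open for dependent Gaussian errors. Under arbitrary contamination, our results only place the breakdown point of lagged tests between $p^*(\sqrt2)$ and $p^*(\tau_*)$. Moreover, Theorem 10 does not cover tests that forecast the errors.

## 3 Examples

For a Gaussian AR(1) or MA(1) process with coefficient $\phi\in(-1,1)$, Kolmogorov's formula gives

$$\tau_*^2=2\,\frac{1-\phi^2}{1+\phi^2}.$$

Further, $p^*(\tau)=1/2$ if and only if $\cosh(\tau\pi/2)\le2$, that is, $\tau\le0.8384\ldots$. For Laplace and logistic errors, $a_n$ can be chosen constant while $T_n\to\infty$, so that $\tau_0=0$. Table 1 lists the resulting values.

*Table 1: Breakdown points of the level for tests of nominal width.*

| Errors | Contamination | Tests | Breakdown point |
|---|---|---|---|
| i.i.d. normal | $\mathcal A_p$ or $\mathcal S_p$ | local linear, full or partial | $0$ |
| i.i.d. normal | $\mathcal A_p$ or $\mathcal S_p$ | all | $0.419$ |
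| Gaussian AR(1) or MA(1), $\phi=1/2$ | $\mathcal S_p$ | lagged | $0.478$ |
| Gaussian AR(1) or MA(1), $\lvert\phi\rvert\ge0.693$ | $\mathcal S_p$ | all | $1/2$ |
| i.i.d. Laplace or logistic | $\mathcal A_p$ or $\mathcal S_p$ | all | $1/2$ |

These values are limits, and the approximations behind them converge at logarithmic rates. The powers of $\ell$ in Section 2.2 were chosen to keep the proofs short. We make no claim about performance in small samples.

## 4 Proofs

The letters $C$ and $c$ denote positive constants that do not depend on $n$. Since $1-p=1/(1+\sin\vartheta(p))$, the logarithm of $(1-p)\cosh(\tau\vartheta(p))$ equals $F_\tau(\vartheta(p))$, where

$$F_\tau(x)=\log\cosh(\tau x)-\log(1+\sin x).$$

This function is strictly convex on $[0,\pi/2]$, with $F_\tau(0)=0$ and $F_\tau'(0)=-1$. In particular,

$$\max_{0\le r\le p}(1-r)\cosh(\tau\vartheta(r))=\Lambda_\tau(p).\tag{7}$$

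### 4.1 Proof of Proposition 8

The bandwidth condition of Heinrichs et al. (2025) implies $h_n\to0$ and, eventually, $nh_n\ge n^{1/5}$. Their estimator $\tilde\mu_n(i/n)$ is a fixed linear combination of two local linear fits. Each fit has the form $(S_2R_0-S_1R_1)/(S_0S_2-S_1^2)$, where the $S_l$ and $R_l$ are kernel averages of the design and of the data, and the denominator converges to a positive constant.

The estimator is therefore a weighted sum of the $X_j$ with $i-nh_n\le j\le i$. Its weights sum to one and are $O(1/(nh_n))$. Its expectation is bounded by a constant $C_0$ and equals $p$ for $i>n+nh_n$. Since $f$ is bounded, the Gaussian tail bound and Hoeffding's inequality give

$$\max_{i\in I}|\tilde\mu_n(\tfrac in)-\mathbb E\tilde\mu_n(\tfrac in)|=o_{\mathbb P}(1).$$

Outside an event of vanishing probability, a false alarm occurs as soon as some $i>n+nh_n$ has $c_i=0$ and $\varepsilon_i<-q_n+p/2$.

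The covariances of the errors are $o(1/\log k)$ at lag $k$. For fixed $x$, the number of $i\in I$ with $i>n+nh_n$ and $\varepsilon_i<-q_n+a_nx$ is therefore asymptotically Poisson with mean $\lambda e^x/2$ (Leadbetter et al., 1983, Chapters 4 and 5). Each of these indices independently has $c_i=0$ with probability $1-p$. Since $a_n\to0$ and $x$ is arbitrary, the claim follows for the full test.

For the partial test, let $O=\{i:|X_i|>q_n-C_0-2\}$. Then $\mathbb E|O|\le\exp(C\sqrt{\log n})$, and $\max_i|X_i|=O_{\mathbb P}(\sqrt{\log n})$. Deleting any subset of $O$ changes all $S_l$ and $R_l$, and hence the estimator, by $o_{\mathbb P}(1)$. This holds uniformly in $i$ and in the subset.

Consequently, with probability tending to one, the following holds for all $i$: if every index rejected before time $i$ lies in $O$, then a rejection at time $i$ forces $i\in O$. By induction, all rejected indices lie in $O$. The partial estimator thus differs from the full one by $o_{\mathbb P}(1)$ uniformly, and the previous argument applies. ∎

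### 4.2 Proof of Theorem 9

For a block $B$, let $r_B$ be its fraction of outliers, let $p_B=\min\{r_B,p\}$, and let $\mu_B$ be the trend at its first index. We write $r_{j,k}$ and $p_{j,k}$ if $B=B_{j,k}$. Let $N$ be the smallest multiple of $m_J$ with $N\ge n$, and put $c_i=0$ for $i>2n$. Since $m_J=O(n/\ell^2)$, we have $N/n\to1$.

**Lemma 13** *For every sequence $(c_i)$ and every integer $1\le b\le J$,*

$$\Delta_n:=\frac1J\sum_{j=0}^{J-1}\frac{m_j}N\sum_{k=0}^{N/m_j-1}|r_{j,k}-r_{j,k-2}|\le2\sqrt{b/J}+2^{1-b}+b/J.$$

*In particular, $\Delta_n\to0$ uniformly in $(c_i)$.*

**Proof** Let $U$ be uniform on $\{n+1,\dots,n+N\}$ and let $M_j=r_{j,k_j(U)}$. Then $M_J,\dots,M_0$ is a martingale with values in $[0,1]$. Its increments are orthogonal, so

$$\sum_{j=0}^{J-b}\mathbb E(M_j-M_{j+b})^2\le b.$$

For $j\le J-b$, the blocks $B_{j,k}$ and $B_{j,k-2}$ lie in the same block of level $j+b$, except for a fraction $2^{1-b}$ of the indices $k$. The $j$th average in $\Delta_n$ is therefore at most $2\mathbb E|M_j-M_{j+b}|+2^{1-b}$. Apply the Cauchy–Schwarz inequality to these terms, and bound each of the at most $b$ remaining averages by one. ∎

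Fix $\eta>0$. On each finest block $B_k=B_{0,k}$, the estimator $\hat\mu_i$ is constant, and so is

$$v_k=\frac1J\sum_{j=0}^{J-1}\tau\,\vartheta(p_{j,k_j(i)-2})\le\tau\vartheta(p).$$

Between time $i$ and the blocks used in (5), the trend varies by $O(\ell^{-2})$. This is $o(a_n)$, because $\tau_0<\infty$ implies $a_n\ge c/\ell$. Proposition 16 thus gives $|\hat\mu_i-\mu_{B_k}|\le a_n(v_k+o_{\mathbb P}(1))$, uniformly in $k$ and $i\in B_k\cap I$.

Define $z_k$ by truncating $(\hat\mu_i-\mu_{B_k})/a_n$ to $[-v_k,v_k]$ and rounding toward zero to a multiple of $\eta$. Then $z_k$ takes values in a fixed finite set. Outside an event of vanishing probability, a false alarm at $i\in B_k$ implies

$$c_i=0\quad\text{and}\quad|\varepsilon_i-a_nz_k|>q_n-3\eta a_n.\tag{8}$$

The errors are symmetric because $\varphi$ is real. For fixed $z$, (2) therefore yields

$$n\,\mathbb P(|\varepsilon_1-a_nz|>q_n-3\eta a_n)\to\lambda e^{3\eta}\cosh z.\tag{9}$$

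We now condition on $(c_i)$. All of the following bounds are uniform in its value. There are $O(\ell^3)$ finest blocks. By (9), the probability that (8) occurs at one of the first $\lceil\sqrt n\rceil$ indices of some block tends to zero.

Let $E_k$ be the event that (8) occurs at one of the remaining indices of $B_k\cap I$, and let $N_k=\bigcap_{l<k}E_l^c$. The event $N_k\cap\{z_k=z\}$ is determined by the errors before $B_k$. Summing over $z$, and using strong mixing, the union bound and (9), we obtain for large $n$

$$\mathbb P(N_k\cap E_k)\le\mathbb P(N_k)\,\pi_k+C\alpha_\varepsilon(\lceil\sqrt n\rceil),\qquad\pi_k=\frac{\lambda e^{4\eta}}n\,\#\{i\in B_k\cap I:c_i=0\}\cosh v_k.$$

Summability and monotonicity give $\alpha_\varepsilon(k)=o(1/k)$. Moreover, $\max_k\pi_k\to0$ and $\sum_k\pi_k=O(1)$. Hence

$$\mathbb P\Big(\bigcap_kE_k^c\Big)\ge\prod_k(1-\pi_k)-o(1)=\exp\Big(-\sum_k\pi_k\Big)-o(1).$$

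It remains to bound the exponent. By convexity of $\cosh$,

$$\sum_k\pi_k\le\frac{\lambda e^{4\eta}}{nJ}\sum_{j=0}^{J-1}\sum_{k=0}^{N/m_j-1}m_j(1-r_{j,k})\cosh\big(\tau\vartheta(p_{j,k-2})\big).$$

Now use $1-r_{j,k}\le1-p_{j,k-2}+|r_{j,k}-r_{j,k-2}|$ together with (7). This gives

$$\sum_k\pi_k\le\lambda e^{4\eta}\,\frac Nn\Big(\Lambda_\tau(p)+\Delta_n\cosh(\tau\vartheta(p))\Big).$$

By Lemma 13, $\limsup_n\mathrm{FWER}_n\le1-\exp(-\lambda e^{4\eta}\Lambda_\tau(p))$. Letting $\eta\to0$ completes the proof. ∎

### 4.3 Proof of Theorem 10

We construct scenarios with different trends, show that they cannot be distinguished, and then count the false alarms that this forces.

**Lemma 14** *Let $0\le u<\pi/2$ and $y_j=2\pi j-\pi/2$. With $\delta_y$ denoting the point mass at $y$,*

$$G_u=\frac1{1+\sin u}\Big(\delta_u+\sum_{j\in\mathbb Z}\frac{2u\cos u}{y_j^2-u^2}\,\delta_{y_j}\Big)$$

*is a probability measure. The function $\gamma_u(t)=\int\sin(ty)\,\mathrm dG_u(y)$ vanishes on $[-1,1]$ and is Lipschitz continuous with constant $2u$.*

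**Proof** Let $S$ be the $4$-periodic function with $S(t)=\sin(ut)$ on $[-1,1]$ and $S(2-t)=S(t)$. It is odd and Lipschitz continuous with constant $u$. Its Fourier series contains only the functions $\sin(x_kt)$ with $x_k=(k+\frac12)\pi$, $k\ge0$. The coefficients are

$$\int_{-1}^1\sin(ut)\sin(x_kt)\,\mathrm dt=(-1)^k\frac{2u\cos u}{x_k^2-u^2},$$

so the series converges absolutely. The numbers $-(-1)^kx_k$ enumerate the $y_j$, and therefore

$$\sum_j\frac{2u\cos u}{y_j^2-u^2}\sin(y_jt)=-S(t).$$

At $t=1$, this shows that the non-negative weights in the sum add up to $\sin u$. It also gives $\gamma_u(t)=(\sin(ut)-S(t))/(1+\sin u)$. ∎

**The scenarios.** Fix $\eta\in(0,1)$ and $K\in\mathbb N$. Let $\omega:\mathbb R\to[0,1]$ be infinitely differentiable, with compact support in $(0,1)$, and equal to one on an interval $W$ of length $1-\eta$. Define $T$ by

$$\sigma_*^2T^2=\log n+3\log\log n.$$

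For $s\in\{-1,1\}^K$, consider the trend

$$\mu_s(t)=\frac{\vartheta(p)}T\sum_{k=1}^Ks_k\,\omega\big(K(t-1)-k+1\big).$$

For $i\in I$, put $k(i)=\lceil K(i-n)/n\rceil$ and $u_i=T|\mu_s(i/n)|$. The value $u_i$ does not depend on $s$. Let $V_i\sim G_{u_i}$ be independent and set $c_i=s_{k(i)}(V_i-u_i)/T$. Then

$$X_i=\varepsilon_i+Y_i,\qquad Y_i=s_{k(i)}V_i/T,$$

and we put $Y_i=0$ for $i\le n$.

We have $\mathbb P(c_i\ne0)=\sin u_i/(1+\sin u_i)\le p$, with equality where $\omega=1$. On $[0,\vartheta(p)]$, the weight of $y_j$ in $G_u$ has derivative $O(1/(1+j^2))$ with respect to $u$, and the atoms of $c_i$ move with speed at most $1/T$. Moreover, $c_i=0$ near the points where the sign can change. These scenarios therefore belong to $\mathcal S_p$, with a constant that does not depend on $s$. Denote the law of $X=(X_1,\dots,X_{2n})$ by $P_s$.

**Lemma 15** *There is a law $\bar P$, not depending on $s$, with $\max_s\|P_s-\bar P\|_{\mathrm{TV}}\to0$.*

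**Proof** Decompose the law of $Y_i$ into its even part $G_i^e$ and its odd part $G_i^o$. Then $|G_i^o|\le G_i^e$, and $G_i^e$ does not depend on $s$. For $x\in[0,1]$, let $\mathbb E_x$ refer to independent $Y_i\sim G_i^e+xG_i^o$. The value $x=1$ gives $P_s$, and we let $\bar P$ correspond to $x=0$.

For a measurable $F:\mathbb R^{2n}\to[0,1]$, the expectation $\mathbb E_xF(X)$ is a polynomial in $x$. For $x<1$,

$$\frac{\mathrm d}{\mathrm dx}\mathbb E_xF(X)=\sum_{i\in I}\mathbb E_x[F(X)S_i],\qquad S_i=\frac{\mathrm dG_i^o}{\mathrm d(G_i^e+xG_i^o)}(Y_i).$$

The variables $S_i$ are bounded and centered.

*Reduction to one dimension.* Let $\Omega$ be the inverse covariance matrix of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_{2n})$. Put $\sigma_i^2=1/\Omega_{ii}\in[\sigma_*^2,\sigma^2]$ and

$$\zeta_i=\sigma_i^2(\Omega\varepsilon)_i=\varepsilon_i-\mathbb E[\varepsilon_i\mid\varepsilon_j,\ 1\le j\le2n,\ j\ne i].$$

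The pair $(\zeta_i,Y_i)$ is independent of $(\varepsilon_j,Y_j)_{j\ne i}$, and $X$ is a function of the latter variables and of $\zeta_i+Y_i$. In the derivative, we may therefore replace $S_i$ by

$$\xi_i=\mathbb E_x[S_i\mid\zeta_i+Y_i]=\frac{\phi_i*G_i^o}{\phi_i*(G_i^e+xG_i^o)}(\zeta_i+Y_i),$$

where $\phi_i$ is the $\mathcal N(0,\sigma_i^2)$ density. The derivative is thus bounded in modulus by $(\operatorname{Var}_x\sum_i\xi_i)^{1/2}$.

The correlation matrix $R=(\sigma_i\Omega_{ij}\sigma_j)$ of the $\zeta_i$ satisfies $1\le\|R\|\le\sigma^2/\min f$. By Schur's inequality, entrywise multiplication with a correlation matrix does not increase the operator norm (Horn and Johnson, 1991, Chapter 5). Hence the entrywise powers of $R$ satisfy $\|R^{\circ k}\|\le\|R\|$ for $k\ge1$.

Given $Y=(Y_i)$, expand $\xi_i$ in orthonormal Hermite polynomials of $\zeta_i/\sigma_i$, and let $h_k$ be the vector of coefficients of degree $k$. Then

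$$\operatorname{Var}_x\Big(\sum_i\xi_i\,\Big|\,Y\Big)=\sum_{k\ge1}h_k^\top R^{\circ k}h_k\le\|R\|\sum_i\operatorname{Var}_x(\xi_i\mid Y).$$

The conditional means $\mathbb E_x[\xi_i\mid Y]=\mathbb E_x[\xi_i\mid Y_i]$ are independent. It follows that

$$\operatorname{Var}_x\Big(\sum_i\xi_i\Big)\le\|R\|\sum_i\mathbb E_x\xi_i^2\le\frac C{1-x}\sum_i\int\frac{(\phi_i*G_i^o)^2}{\phi_i*G_i^e}.\tag{10}$$

*The one-dimensional integrals.* Terms with $u_i=0$ vanish, so let $u_i>0$. Every $y\in\mathbb R$ lies within $\pi/T$ of a point $y_j/T$, whose mass under $G_i^e$ is at least $cu_i/y_j^2$. Therefore

$$\phi_i*G_i^e(y)\ge\frac{cu_i}{T^2(1+y^2)}.$$

The Fourier transform of $\phi_i*G_i^o$ is $\pm\mathrm i\,e^{-\sigma_i^2t^2/2}\gamma_{u_i}(t/T)$. By Lemma 14, it vanishes on $[-T,T]$, and both it and its weak derivative are bounded by $Cu_i(1+t^2)e^{-\sigma_*^2t^2/2}$. Plancherel's theorem gives

$$\int(1+y^2)(\phi_i*G_i^o)^2(y)\,\mathrm dy\le Cu_i^2\int_T^\infty t^4e^{-\sigma_*^2t^2}\,\mathrm dt\le Cu_i^2T^3e^{-\sigma_*^2T^2}.$$

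The sum of the integrals in (10) is thus at most $CnT^5e^{-\sigma_*^2T^2}=O((\log n)^{-1/2})$. Since $(1-x)^{-1/2}$ is integrable on $[0,1]$, we obtain $|\mathbb E_1F(X)-\mathbb E_0F(X)|=O((\log n)^{-1/4})$, uniformly in $F$ and $s$. ∎

**The accumulated risk of a false alarm.** Put $\theta=\vartheta(p)/T$, so that $\theta/a_n\to v:=\tau_*\vartheta(p)$. Let $\nu_\pm=\mathcal N(\pm\theta,\sigma^2)$ and $\nu=(\nu_++\nu_-)/2$. Let $I'\subset I$ consist of the indices at which the argument of $\omega$ lies in $W$. Then $|I'|/n\to1-\eta$ and $\min I'\ge n+cn$.

Replace $A_i$ by $[-q_n,q_n]$ whenever $|A_i|>2(q_n+\eta a_n)$. Under each $P_s$, this changes the test with vanishing probability. Once $\theta\le\sigma$, the density of $\nu$ is symmetric and unimodal, so a centered interval has the largest mass among sets of a given length. By (2),

$$n\,\nu(A_i^c)\ge n\,\nu(\{y:|y|>q_n+\eta a_n\})\to\lambda e^{-\eta}\cosh v.$$

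Put $\lambda'=\lambda e^{-2\eta}\cosh v$. For large $n$, let $\Gamma_i=A_i^c\cap(-\infty,y]$, where $y$ is the smallest number for which $\nu(\Gamma_i)=\lambda'/n$. This set depends measurably on the same observations as $A_i$. For $i\in I'$, define

$$E_i=\{c_i=0,\ \varepsilon_i+s_{k(i)}\theta\in\Gamma_i\},\qquad\pi_i=(1-p)\,\nu_{s_{k(i)}}(\Gamma_i)\le2\lambda'/n.$$

For all other $i$, put $E_i=\emptyset$ and $\pi_i=0$. Each $E_i$ implies a false alarm.

Writing $\nu_\pm=\nu\pm(\nu_+-\nu_-)/2$, we get

$$H:=\sum_i\pi_i=L_n+\sum_{k=1}^Ks_kZ_k(X),\qquad L_n=(1-p)\lambda'\frac{|I'|}n.$$

Here the functions $Z_k$ do not depend on $s$, and $|Z_k|\le2\lambda'/K$ for $n\ge K$. If $X\sim\bar P$ and $s$ is uniform and independent of $X$, the last sum has second moment at most $4\lambda'^2/K$. Chebyshev's inequality and Lemma 15 give

$$2^{-K}\sum_sP_s(H<L_n-\eta)\le\frac{4\lambda'^2}{K\eta^2}+o(1).\tag{11}$$

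**From the accumulated risk to the level.** Fix $s$ and let

$$U_i=\prod_{j\le i}\frac{1-\mathbf 1_{E_j}}{1-\pi_j},\qquad e_i=\frac{\pi_i-\mathbf 1_{E_i}}{1-\pi_i}.$$

Then $0\le U_i\le C$ and $U_i-U_{i-1}=U_{i-1}e_i$. We claim that

$$\mathbb EU_{2n}=1+o(1).\tag{12}$$

Let $\mathcal F_i=\sigma(\varepsilon_j,c_j:j\le i)$. For independent errors, $\mathbb P(E_i\mid\mathcal F_{i-1})=\pi_i$. Hence $(U_i)$ is a martingale, and (12) holds.

Otherwise the test is lagged, so $\Gamma_i$ is $\mathcal F_{i-2\ell^2}$-measurable for $i\in I'$. By $\beta$-mixing and the independence of the $c_j$, the past and the future of $(\varepsilon_j,c_j)$ across a gap of length $\ell^2$ are independent up to a total variation error of $Ce^{-c\ell^2}=o(n^{-3})$. Consequently,

$$\mathbb E[U_{i-\ell^2}\,e_i]=o(n^{-3}),\qquad\mathbb P(E_i)\le C/n.$$

Let $\rho=\max_{k\ge1}|\operatorname{Corr}(\varepsilon_0,\varepsilon_k)|<1$. The hypercontractive inequality of Nelson (1973) gives, for $i\ne j$ and fixed Borel sets $\Gamma,\Gamma'$,

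$$\mathbb P(\varepsilon_i\in\Gamma,\varepsilon_j\in\Gamma')\le\big(\mathbb P(\varepsilon_i\in\Gamma)\,\mathbb P(\varepsilon_j\in\Gamma')\big)^{1/(1+\rho)}.$$

For $i,j\in I'$ with $i-\ell^2<j<i$, both $\Gamma_i$ and $\Gamma_j$ are $\mathcal F_{i-2\ell^2}$-measurable. Decoupling them from $(\varepsilon_j,\varepsilon_i)$ shows that $\mathbb P(E_i\cap E_j)$, and hence $\mathbb E|e_ie_j|$, is $O(n^{-2/(1+\rho)})$. Since $|U_{i-1}-U_{i-\ell^2}|\le C\sum_{i-\ell^2<j<i}|e_j|$, we conclude that

$$|\mathbb EU_{2n}-1|\le o(1)+Cn\ell^2n^{-2/(1+\rho)}\to0.$$

This proves (12).

If no false alarm occurs, then $U_{2n}\ge e^H$. By Markov's inequality and (12),

$$1-\mathrm{FWER}_n\le e^{-L_n+\eta}+P_s(H<L_n-\eta)+o(1).$$

For each $n$, choose the $s$ that minimizes the second term. By (11), the resulting scenario satisfies

$$\liminf_{n\to\infty}\mathrm{FWER}_n\ge1-\exp\big(\eta-(1-\eta)(1-p)\lambda'\big)-\frac{4\lambda'^2}{K\eta^2}.$$

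As $K\to\infty$ and then $\eta\to0$, the right-hand side tends to $1-\exp(-\lambda(1-p)\cosh v)$. The same construction with $0$ in place of $p$ also lies in $\mathcal S_p$ and gives $1-e^{-\lambda}$. The larger of the two bounds is $1-(1-\alpha)^{\Lambda_{\tau_*}(p)}$. ∎

### 4.4 Proof of Corollary 11

(i) Here $\tau_0=\tau_*=\sqrt2$ and $\mathcal S_p\subset\mathcal A_p$, so Theorems 9 and 10 give the identity. The function $F_{\sqrt2}$ is strictly convex, negative just to the right of zero, and positive at $\pi/2$. It therefore has exactly one zero $x$ in $(0,\pi/2)$, and $\Lambda_{\sqrt2}(p)=1$ if and only if $\vartheta(p)\le x$.

(ii) Let $w_j^*$ be the Fourier coefficients of $\sigma_*^2/f$. This function is positive and has mean one, so $w_0^*=1$ and $|w_j^*|<1$ for $j\neq0$. Every truncation $w$ of $w^*$ is thus a filter. Since $f$ is bounded and the Fourier series converges in $L^2$,

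$$\sigma_w^2\to\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\sigma_*^4}{f^2}\,f=\sigma_*^2\qquad(d\to\infty).$$

The identity now follows from Theorems 9 and 10. If $0<p<p^*(\tau_*)$, strict convexity gives $F_{\tau_*}(\vartheta(p))<0$, so a sufficiently long filter keeps the level. If $p>p^*(\tau_*)$, Theorem 10 shows that no lagged test of nominal width does.

(iii) It suffices to show $\tau_0\le\sqrt2$. Write $\varepsilon_1=SZ$ in distribution, with $Z$ standard normal and independent of $S\ge0$. Jensen's inequality gives $\varphi(t)\ge e^{-\sigma^2t^2/2}$, so $T_n\ge(1+o(1))\sqrt{\log n}/\sigma$. Since $\mathbb P(S\ge\sigma)>0$, we also have $q_n\ge(1+o(1))\sigma\sqrt{2\log n}$.

The polar coordinate formula

$$\mathbb P(Z^2>y)=\frac2\pi\int_0^{\pi/2}e^{-y/(2\sin^2u)}\,\mathrm du$$

shows that $\mathbb P(\varepsilon_1^2>y)$ is a mixture of exponential functions of $y$. Hence $Q(y)=-\log\mathbb P(\varepsilon_1^2>y)$ is concave and non-negative, so $Q(y)/y$ is non-increasing. By (2),

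$$\Big(1+\frac{a_n}{q_n}\Big)^2\ge\frac{Q((q_n+a_n)^2)}{Q(q_n^2)}=1+\frac{1+o(1)}{\log n}.$$

Thus $a_n\ge(1+o(1))\,q_n/(2\log n)$, and $\liminf_na_nT_n\ge1/\sqrt2$. ∎

### 4.5 Phase Estimation

Let $\mathcal B$ be the collection of the $O(\ell^3)$ blocks used in (5). For large $n$, each lies either in the initial period or in $I$, and its length is between $m$ and $O(n/\ell^2)$. Recall $r_B$, $p_B$ and $\mu_B$ from Section 4.2.

**Proposition 16** *In both cases of Theorem 9, uniformly in $B\in\mathcal B$,*

$$|\hat\theta_B-\mu_B|\le a_n\big(\tau\vartheta(p_B)+o_{\mathbb P}(1)\big).$$

We use two elementary facts.

(a) If $|z-(1-r)|\le r<1/2$, then $|z|\ge1-2r$ and $|\operatorname{Arg}z|\le\vartheta(r)$. The second bound is the angle of the tangents from the origin to this disc.

(b) Let $T\le\ell$ and $g(0)>0$. Suppose that $g(t)\ne0$ and $|\operatorname{Arg}(e^{-\mathrm it\theta}g(t))|\le b$ at all nodes $t=kT/\ell^2$, $0\le k\le\ell^2$, where $2b+|\theta|/\ell<\pi$. Then $|\operatorname{slope}(g,T)-\theta|\le b/T$. Indeed, each summand in the definition of the slope equals $\theta T/\ell^2$ plus the increment of $\operatorname{Arg}(e^{-\mathrm it\theta}g(t))$, so the sum telescopes.

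Let $\mathcal T$ be the deterministic set of all frequencies at which an empirical characteristic function may be evaluated in (3) or (4). It has $O(\ell^3)$ elements and lies in $[-\ell,\ell]$. All remainder terms below are uniform in $B\in\mathcal B$ and in the stated $t\in\mathcal T$.

*Case 1.* Condition on $(c_i)$. The covariance of two real variables bounded by one is at most four times their strong mixing coefficient (Ibragimov, 1962). Hence $\hat\varphi_B(t)$ has variance at most $C/m$. Summing over the $O(\ell^6)$ pairs $(B,t)$ shows that the largest deviation from the mean is $O_{\mathbb P}(\ell^{9/2}/\sqrt n)=o_{\mathbb P}(\delta_n)$. The trend varies by $O(\ell^{-2})$ on $B$, so

$$\hat\varphi_B(t)=\varphi(t)e^{\mathrm it\mu_B}\big(\chi_B(t)+O(1/\ell)\big)+o_{\mathbb P}(\delta_n),\qquad\chi_B(t)=\frac1{|B|}\sum_{i\in B}e^{\mathrm itc_i}.\tag{13}$$

We have $|\chi_B(t)-(1-r_B)|\le r_B$ and $r_B=p_B+o_{\mathbb P}(1)$. Write $\hat T=T(\hat\varphi_B)$. By (a) and (13), with probability tending to one, every block satisfies $\hat T\ge T_n$ and $\varphi(\hat T)\ge\delta_n/2$.

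Since $\varphi$ is monotone, the last term in (13) is then $\varphi(t)\,o_{\mathbb P}(1)$ for $0\le t\le\hat T$. For these $t$, fact (a) gives

$$|\operatorname{Arg}(e^{-\mathrm it\mu_B}\hat\varphi_B(t))|\le\vartheta(p_B)+o_{\mathbb P}(1).$$

Fact (b) applies because $\vartheta(p)<\pi/2$ and $\mu$ is bounded. It yields $|\hat\theta_B-\mu_B|\le(\vartheta(p_B)+o_{\mathbb P}(1))/T_n$, and the claim follows from the definition of $\tau_0$.

*Case 2.* Now we do not condition. Choose the index in $B$ with the smallest outlier probability. Denote this probability by $r_B'$, and let $\chi_B$ now be the characteristic function of the corresponding $c_i$. By Hoeffding's inequality, $r_B'\le p_B+o_{\mathbb P}(1)$. The function $\psi_B(t)=t\mu_B+\operatorname{Arg}\chi_B(t)$ is odd, and by (a),

$$|\psi_B(t)-t\mu_B|\le\vartheta(p_B)+o_{\mathbb P}(1).\tag{14}$$

The strong mixing coefficients of $(\varepsilon_i,c_i)$ are bounded by those of $(\varepsilon_i)$, so the variance bound from Case 1 holds for both $\hat\varphi_B$ and $\hat\varphi_{B,w}$. By the independence and slow variation of the $c_i$, the expansion in (13) remains true with the new $\chi_B$, and

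$$\hat\varphi_{B,w}(t)=e^{-\sigma_w^2t^2/2}\Big(\prod_je^{\mathrm iw_jt\mu_B}\chi_B(w_jt)+O(1/\ell)\Big)+o_{\mathbb P}(\delta_n).$$

The modulus of the product lies between $(1-2p)^{2d+1}$ and $1$. Hence $\hat T=T(\hat\varphi_{B,w})$ satisfies $\hat T=(1+o_{\mathbb P}(1))\sqrt{\log n}/\sigma_w$, and $e^{-\sigma_w^2\hat T^2/2}\ge\delta_n/2$ with probability tending to one. By the choice of $D$, also $\varphi(\bar w^D\hat T)\ge\delta_n/2$. Modulo $2\pi$, we therefore have

$$\arg\hat\varphi_{B,w}(t)=\sum_j\psi_B(w_jt)+o_{\mathbb P}(1)\quad\text{for }|t|\le\hat T,$$

$$\arg\hat\varphi_B(t)=\psi_B(t)+o_{\mathbb P}(1)\quad\text{for }|t|\le\bar w^D\hat T.$$

The recursion (4) evaluates $\hat g_l$ only at frequencies with $|t|\le\bar w^{D-l}\hat T$. Since $\psi_B$ is odd and $w_0=1$, induction over the finitely many levels gives $\arg\hat g_l(t)=\psi_B(t)+o_{\mathbb P}(1)$ modulo $2\pi$ at these frequencies. For $l=D$, (14) and fact (b) yield

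$$|\hat\theta_B-\mu_B|\le\frac{\sigma_w}{\sqrt{\log n}}\big(\vartheta(p_B)+o_{\mathbb P}(1)\big).$$

This is the claim, because $\sigma_w/\sqrt{\log n}=a_n\sqrt2\,\sigma_w/\sigma$. ∎
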